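\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tv}{\tilde{\theta}}
\newcommand{\Vis}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Tq}{\mathcal{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\An}{\mathcal{A}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Imag}{Im}

\title{Averaging or entrapment: a dichotomy for neural ring navigation\\
among targets of finite size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
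Neural ring models explain how a moving animal stops compromising between targets and commits to one. Lateral inhibition and a magnified forward field are usually credited with making it arrive. We show that when targets are weighted by their visible extent, a guarantee of arrival holds only in the absence of these mechanisms. We consider a rapidly turning walker in the plane, released outside the convex hull of finitely many identical discs. It is steered by a mean-field Ising ring with a Lipschitz kernel that favors like over opposite directions, and with a neural density and weighting that do not increase toward the periphery. If each visible direction drives its own neurons and the ring simply averages them, then in every landscape almost every walker reaches a target. Every other ring in this class has a landscape in which an open set of walkers circles forever, however fast they turn. This includes the model of Strickland and Bernoff at every finite positive coupling strength, and under their angular noise the trap holds for a time exponential in the turning rate. The traps are specially constructed, and we do not bound the number of targets they use. Mathematically, the proofs combine a conservation law for visual extent, the billiard in an ellipse, and Venetian blinds. Biologically, the dividing line is one measurable curve: whether the turning response to a faint peripheral stimulus is a pure sine.
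\end{abstract}

\bigskip
\textbf{Subject:} Mathematical biology, spatial decision-making, navigation, dynamical systems, integral geometry

\section{Introduction}

An animal approaching several attractive targets first steers between them and then turns abruptly toward a subset. Sridhar et al.\ \cite{Sridhar} documented this in flies, locusts and fish, and reproduced it with a ring of Ising spins having local excitation and long-range inhibition. The usual account of why such a circuit is needed is that averaging fails. A walker that follows the mean of the unit vectors to point targets descends the sum of its distances to them. Given targets at the corners of an equilateral triangle, it ends at the center, where there is nothing.

Whether the ring cures this has been studied mainly through examples. Gorbonos, Gov \& Couzin \cite{Gorbonos} found infinite sequences of bifurcations and loops among three and four point targets. They showed numerically that distorting the neural angles prevents endless indecision in many configurations. Salahshour \& Couzin \cite{Harmonic} expand the steering response in harmonics, associating the first with averaging and the higher ones with choice. Wang et al.\ \cite{Wang} use a related circuit, driven pixel by pixel, to break deadlocks in robots. Strickland \& Bernoff \cite{SB} gave the Ising ring a more realistic input. Their targets have finite size, occlude one another, and recruit neurons according to their visible extent, which is warped and weighted to favor the forward field. They report consistent target acquisition in simulations with a few targets.

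In this paper we address the question behind these studies: \emph{which neural rings bring the animal to a target in every landscape?} For a class containing the rings of \cite{SB}, and for walkers that turn quickly, we find that the usual account is reversed. Once targets have finite size, plain averaging of the visible directions works in every landscape, from almost every starting state outside the convex hull of the targets. Any amount of neural coupling, warping or weighting destroys this guarantee. The argument has three parts:
\begin{enumerate}
\item \textbf{Conservation:} The sum of the visible directions is a divergence-free field, whatever the occlusions. An averaging walker therefore has nowhere to accumulate except on a target.
\item \textbf{Steering:} For any other ring, there is a pattern of brightness on lines of sight that holds the walker between two confocal ellipses.
\item \textbf{Display:} Every such pattern can be approximated by finitely many identical discs that partly hide one another.
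\end{enumerate}

Several ingredients are classical. The field in the first part is Gershun's light vector \cite{Gershun}. Vanishing divergence excludes traps in the optical Earnshaw theorem \cite{Ashkin} and in harmonic path planning \cite{Connolly}, and the comparison of flow lines with straight rays is familiar from optimal transport \cite[Ch.~4]{Santambrogio}. The second part uses the first integral of the elliptic billiard \cite{Tabachnikov}. The third adapts the Venetian blind construction, which goes back to Besicovitch and underlies Falconer's digital sundial \cite{Falconer}; we prove the version we need. What we believe to be new is the dichotomy, together with the steering argument showing that the response must be exactly sinusoidal.

\section{Methods}

\subsection{Target perception}

We identify the plane with $\mathbb{C}$ and represent angles in $[-\pi,\pi]$. Functions of an angle are $2\pi$-periodic. A \emph{landscape} is a finite, nonempty family of disjoint, stationary closed discs of a common radius $r$, all equally attractive. For $x$ outside the discs, let $\Vis(x)$ be the set of directions $\psi$ in which the ray from $x$ meets a target.

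A walker at $x$ with bearing $\Phi$ sees targets at the egocentric angles $\Vis(x)-\Phi$. Its \emph{scene} $p$ is the uniform probability measure on this set. We write
\[
m(p)=\int|\theta|\,dp(\theta),
\]
which is small when nearly everything visible is straight ahead, and we let $\varrho$ be the largest angle subtended by any one target.

\subsection{The neural ring}
\label{sec:ring}

Following \cite{SB}, a \emph{ring} is specified by the following data.
\begin{itemize}
\item A visual field $[-b,b]$ with $0<b\le\pi$, a neural density $\mu$ and a neural weighting $\omega$. Both functions are even and nonnegative, vanish for $|\theta|>b$, and are Lipschitz and nonincreasing on $[0,b]$. We require $\int\mu=1$ and $\omega(0)>0$. The neural map is $\U(\theta)=2\pi\int_0^\theta\mu$.
\item An even Lipschitz coupling kernel $\I$ with $|\I|\le\I(0)=1$ and $\I(\pi)<1$.
\item A coupling strength, or inverse temperature, $0\le\beta<\infty$.
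\end{itemize}
This covers the cosine kernel and the linear cutoff functions of \cite{SB}. It also covers the distorted kernel $\cos[\pi(|\theta|/\pi)^\nu]$ of \cite{Sridhar,Gorbonos} for $\nu\ge\frac12$, including the fitted value $\nu=\frac12$. The \emph{vector averager} is the ring with $\beta=0$, $b=\pi$, and constant $\mu$ and $\omega$.

The stimulated neurons form a probability measure $\rho$ on neural angles, defined by
\begin{equation}
\int h\,d\rho=\frac{\int h(\U(\theta))\,\omega(\theta)\,dp(\theta)}{\int\omega\,dp}.
\label{eq:input}
\end{equation}
We call this the \emph{resolved} input, since each visible direction drives its own neurons, as in \cite{Wang}. In \cite{SB}, all neurons recruited by a target are assigned the direction of its center. This \emph{lumped} input replaces $\U(\theta)$ in \eqref{eq:input} by $\U(\hat\theta)$, where $\hat\theta$ points to the center of the target seen at angle $\theta$.

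Let $S(z)=1/(1+e^{-z})$. At an equilibrium of the Glauber dynamics, the fraction $a(\tv)$ of active neurons at neural angle $\tv$ and the neural consensus $\gamma^*$ satisfy
\begin{equation}
a(\tv)=S\Big(2\beta\int\I(\tv-\tv')\,a(\tv')\,d\rho(\tv')\Big),\qquad
\gamma^*=R^*e^{i\Theta^*}=\int e^{i\tv}a(\tv)\,d\rho(\tv).
\label{eq:equilibrium}
\end{equation}
For lumped input these are the equilibrium equations of \cite{SB}, with $n_k=\rho_k\,a(\tv_k)$. If $\int\omega\,dp=0$ we set $\gamma^*=0$.

\subsection{The navigational model}

The walker has speed $V$ and turning rate $\kappa$, and obeys the steering law of \cite{SB},
\begin{equation}
\frac{dX}{dt}=Ve^{i\Phi},\qquad \frac{d\Phi}{dt}=\kappa\,\Tq,\qquad \Tq=R^*\sin(\Theta^*/2).
\label{eq:walker}
\end{equation}
We call $\Tq$ the \emph{torque}. Our results do not depend on how an equilibrium is selected when \eqref{eq:equilibrium} has several.

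A walker may miss a target because it turns too slowly, or because it starts exactly on a line of symmetry. We do not wish to count either as a failure of its ring. Call an initial state $(x,\Phi)$ \emph{exterior} if $x$ is outside the convex hull of the targets.
\begin{itemize}
\item A ring is \textbf{reliable} if, for every landscape and almost every exterior state, the walker reaches a target whenever $\kappa/V$ is large enough. The threshold may depend on the landscape and the state.
\item A \textbf{trap} consists of a landscape, a nonempty open set of exterior states, and a number $\kappa_0$. We require that for all $\kappa/V\ge\kappa_0$, every trajectory starting in the open set remains forever in a compact region containing no point of any target.
\end{itemize}
A ring with a trap is not reliable. The same definitions apply to any other rule for the torque.

\subsection{The probe response}
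\label{sec:probe}

Our traps use very little about the ring. Suppose that the animal fixates a stimulus and a faint probe is shown at angle $\theta$. The torque per unit strength of the probe defines a curve $g(\theta)$, and we now isolate the properties of this curve that we need.

Fix $L\ge c>0$ and $0<\eta_0<\pi$. Let $\Gc$ be the set of odd, $L$-Lipschitz functions $h$ on the circle with
\[
h\ge0\ \text{ on }[0,\pi],\qquad h'\ge c\ \text{ a.e.\ on }[-\eta_0,\eta_0].
\]
These conditions say that targets attract and that fixation is stable. Let $g\in\Gc$, and suppose that
\[
G(\theta)=g(\theta)/\sin\theta
\]
is Lipschitz on $(0,\eta_0]$. A rule for the torque is a \emph{pooling rule with probe response $g$} if for every $\varepsilon>0$ there is an $m_0>0$ such that, whenever $m(p)+\varrho\le m_0$,
\begin{equation}
\Big|\Tq-\int h\,dp\Big|\le L\varrho\qquad\text{for some }h\in\Gc\text{ with }\|h-g\|_\infty\le\varepsilon.
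\label{eq:pooling}
\end{equation}
The function $h$ may depend on the scene and on the walker's history. Nothing is assumed about scenes that are not concentrated ahead. The simplest examples are the \emph{additive} rules $\Tq=\int g\,dp$, which are the steering rules of \cite{Harmonic} with stimuli weighted by their share of the visible extent.

\section{Results}

Our main result determines which rings are reliable.

\begin{theorem}
\label{thm:main}
Consider the rings of Section \ref{sec:ring}.
\begin{enumerate}
\item[(a)] With resolved input, the vector averager is reliable.
\item[(b)] With either resolved or lumped input, every other ring has a trap. Given any $r,V,\kappa>0$, the trap can be chosen to have targets of radius $r$ and $\kappa_0\le\kappa/V$.
\end{enumerate}
In particular, with resolved input a ring is reliable if and only if it is the vector averager.
\end{theorem}

Part (b) applies to the model of \cite{SB} as it is formulated there. For $\beta>0$, no choice of the linear cutoffs, target radius, speed or turning rate guarantees acquisition. Replacing the cosine by the fitted non-Euclidean kernel does not help.

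Part (a) has a quantitative form. The consensus of the averager points along the \emph{light vector}
\begin{equation}
P(x)=\int_{\Vis(x)}e^{i\psi}\,d\psi,
\label{eq:light}
\end{equation}
so in the limit of fast turning its paths are the integral curves of $P$.

\begin{theorem}
\label{thm:gauss}
Let $\Omega$ be a bounded convex open set with $C^1$ boundary that contains a landscape. Draw an oriented line from the motion-invariant measure, conditioned to meet a target. Let $y$ be the point where it enters $\Omega$ and $z$ the point where it first meets a target. Then the integral curve of $P$ from $y$ reaches a target almost surely. Its endpoint has the same distribution as $z$, and its expected length is at most the expectation of $|y-z|$.
\end{theorem}

For this release distribution, the mean path is thus shorter than the diameter of the arena, whatever the number and arrangement of the targets. Theorems \ref{thm:gauss} and \ref{thm:main}(a) are proved in Appendix \ref{app:averager}. Both fail for point targets, as the equilateral triangle shows. This gives a further sense in which $\delta$-function targets are singular, as observed in \cite{SB}.

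Part (b) follows from a statement that makes no reference to spins.

\begin{theorem}
\label{thm:trap}
Every pooling rule whose probe response is not a multiple of $\sin\theta$ has a trap. There are traps with every sufficiently small target radius, all with the same $\kappa_0$.
\end{theorem}

\begin{proposition}
\label{prop:ring}
With either input, every ring is a pooling rule for suitable $L,c,\eta_0$. Its probe response is
\begin{equation}
g(\theta)=\frac{\omega(\theta)}{2\omega(0)}\,\sin\U(\theta)\;S\big(2\beta R_1\I(\U(\theta))\big),
\label{eq:g}
\end{equation}
where $R_1$ is the unique root of $R=S(2\beta R)$ in $[0,1]$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
From \eqref{eq:g},
\[
G(0^+)=\pi\mu(0)\,S(2\beta R_1),\qquad
G(\pi^-)=\pi\mu(\pi)\,\frac{\omega(\pi)}{\omega(0)}\,S\big(2\beta R_1\I(\pi)\big).
\]
Since $\mu$ and $\omega$ are nonincreasing and $\I(\pi)<1$, these limits agree only if $\mu$ and $\omega$ are constant on the whole circle and $\beta=0$. Every other ring therefore satisfies the hypothesis of Theorem \ref{thm:trap}. Take a trap with small radius $r'$ and dilate it by $r/r'$. The scenes are unchanged and the threshold becomes $\kappa_0r'/r$, which is below $\kappa/V$ for small $r'$.
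\end{proof}

Proposition \ref{prop:ring} is proved in Appendix \ref{app:ring}, and Theorem \ref{thm:trap} in Appendices \ref{app:steer}--\ref{app:trap}. The mechanism is as follows. Consider a walker moving counterclockwise on a convex curve with all targets outside it. A bundle of lines of sight to a target crosses the curve twice. It pulls the walker inward where it enters, at angle $\theta_y$, and outward where it leaves, at angle $\theta_z$. Integrated along the curve, the two torques are proportional to $G(\theta_y)$ and $G(\theta_z)$. They cancel if $G$ is constant, which is the conservation law. They also cancel on a circle, where $\theta_y=\theta_z$.

On an ellipse the two angles differ, and we show that the imbalance can be organized to have one sign all the way around. We make it point inward on one ellipse and outward on a smaller one. A much brighter pattern, exactly symmetric about the tangent to every confocal ellipse, keeps the walker moving forward. The walker sees what appears to be a single narrow target straight ahead, and it never gets there.

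For additive rules the answer is again exact. The sinusoidal case is covered by Appendix \ref{app:finite}.

\begin{corollary}
An additive rule with $g$ as in Section \ref{sec:probe} is reliable if and only if $g$ has no harmonic beyond the first.
\end{corollary}

Finally, consider the Langevin model of \cite{SB},
\begin{equation}
d\Phi=\kappa(R^*)^{\alpha_1}\sin(\Theta^*/2)\,dt+\sigma(1-R^*)^{\alpha_2}\cos(\Theta^*/2)\,dW .
\label{eq:langevin}
\end{equation}

\begin{corollary}
\label{cor:noise}
Fix a ring other than the vector averager, with either input, and fix $V,\sigma>0$ and $\alpha_1,\alpha_2\ge0$. There are a trap and a constant $c_0>0$ such that, for all large $\kappa$, any solution of \eqref{eq:langevin} starting in the open set of the trap reaches a target before time $e^{c_0\kappa}$ with probability at most $e^{-c_0\kappa}$.
\end{corollary}

The proof is in Appendix \ref{app:noise}.

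\section{Conclusions}

In this paper we showed that weighting by visible extent carries a conservation law, and that this law is enough to bring a rapidly turning averager to a target. Within our class, every mechanism that sharpens a decision breaks the law and creates a trap. Lateral inhibition may well improve the speed or quality of a choice in ordinary landscapes. In these models, however, it cannot be explained as a guarantee against endless indecision.

Our results have limits. The traps are worst cases tailored to the probe response. We give no bound on their number of targets, and the trapped initial states we exhibit form a small set just outside the convex hull. We have assumed stationary targets in the plane and, as in \cite{SB}, instantaneous neural equilibration. For lumped input we have settled every ring except the averager itself, whose conservation law is then only approximate. The least number of targets that can trap the ring fitted to flies in \cite{SB} remains open.

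Two experiments suggest themselves. The first is to measure the probe response, which by \eqref{eq:g} combines the neural map, the weighting and the coupling in one curve. The second needs no occlusion. Place $K$ small targets at $\sqrt{1+\lambda_2^2}\,\cos t_k+i\lambda_2\sin t_k$, with $t_k=2\pi k/K$, and let $r\to0$ and then $K\to\infty$. In the notation of Appendix \ref{app:steer}, the targets have density proportional to $1/q$ per unit length. By \eqref{eq:product}, the scene at an interior point $x$ off the focal segment has density proportional to
\[
\big(\lambda_2^2-\lambda(x)^2+q(x)^2\sin^2\theta\big)^{-1/2},
\]
where $\theta$ is measured from the tangent to the confocal ellipse through $x$. This is symmetric about the tangent and brightest along it. We have not shown that this arrangement is a trap, but a tendency of animals to follow confocal ellipses inside it would be evidence that they weight targets by visible extent.

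\appendix

\section{The Vector Averager}
\label{app:averager}

\subsection{The light vector}

Call the complement of the targets the \emph{free region}. A disc with center $x_k$ subtends an arc with midpoint $\Arg(x_k-x)$ and half-width $\arcsin(r/|x_k-x|)$. The endpoints of this arc are smooth in $x$ outside the disc and continuous up to its boundary. Since $\Vis(x)$ is a finite union of such arcs, $P$ is locally Lipschitz in the free region and extends continuously to its closure.

For fixed $\psi$, the indicator of $\{x:\psi\in\Vis(x)\}$ is constant along each segment of direction $\psi$ in the free region. Its distributional derivative in that direction therefore vanishes. Integrating over $\psi$ gives $\operatorname{div}P=0$.

Let $\nn$ be the unit normal pointing into $\Omega$ on $\partial\Omega$, and into the target on the boundary of a target. On $\partial\Omega$ all visible directions point strictly inward, so $P\cdot\nn>0$. On the boundary of a target all inward directions are visible. Since $e^{i\psi}$ has integral zero, there we have
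\[
P\cdot\nn=\int_{\psi\notin\Vis}|e^{i\psi}\cdot\nn|\,d\psi\ge0 .
\]
The invariant measure of oriented lines crossing a curve is $|e^{i\psi}\cdot\nn|\,d\psi\,ds$ \cite{Santalo}. Hence, before normalization, the law of $y$ is $d\nu_0=P\cdot\nn\,ds$ on $\partial\Omega$, and the law of $z$ is $d\nu_1=P\cdot\nn\,ds$ on the boundaries of the targets. In particular $\nu_0$ and $\nu_1$ have the same mass.

\subsection{Arrival statistics}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $X_t(y)$, $0\le t<t^*(y)$, be the maximal solution of $\dot X=P(X)$ in the free region with $X_0=y\in\partial\Omega$. It enters $\Omega$ and cannot return to $\partial\Omega$, so the map $(y,t)\mapsto X_t(y)$ is injective. By Liouville's theorem this map carries $d\nu_0\,dt$ to area on its image. Thus $\int t^*d\nu_0\le|\Omega|$, and $t^*<\infty$ almost everywhere. As $P$ is bounded, $X_t(y)$ then has a limit $y^*$ as $t\to t^*$. By maximality, $y^*$ lies on a target.

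Let $d(x)$ be the distance to the targets, and extend $\nn$ as $-\nabla d$ near them. For continuous $h\ge0$ and small $\varepsilon$,
\[
\frac1\varepsilon\int_{0<d<\varepsilon}h\,(P\cdot\nn)_+\,dx\ \ge\
\int\frac1\varepsilon\int_{\{t:\,d(X_t)<\varepsilon\}}h(X_t)\Big(-\frac{d}{dt}d(X_t)\Big)_+dt\,d\nu_0(y).
\]
The left side tends to $\int h\,d\nu_1$. On the right, $d(X_t)$ falls from $\varepsilon$ to $0$, and the part of the path involved shrinks to $y^*$ as $\varepsilon\to0$. Fatou's lemma gives $\int h\,d\nu_1\ge\int h(y^*)\,d\nu_0$. The two measures have equal mass, so the law of $y^*$ is $\nu_1$.

Let $\Omega'$ be the free part of $\Omega$. The integral of the path length against $\nu_0$ is at most $\int_{\Omega'}|P|\,dx$. Opposite directions cancel in \eqref{eq:light}, so
\[
|P(x)|\le\big|\{\psi:\ \psi\in\Vis(x),\ \psi+\pi\notin\Vis(x)\}\big| .
\]
A pair $(x,\psi)$ is counted here exactly when $x$ lies between the entry point and the first hit of the line through $x$ with direction $\psi$. By Fubini's theorem, the integral of the right side over $\Omega'$ equals the integral of $|y-z|$ over the lines that meet a target.
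\end{proof}

\subsection{Finite turning rate}
\label{app:finite}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Apply Theorem \ref{thm:gauss} to the $s$-neighborhood of the convex hull for each $s>0$. The boundaries of these sets fill the exterior of the hull, and $\nu_0$ has positive density on each. By the coarea formula, for almost every exterior $x$ the integral curve from $x$ ends at a point $y^*$ of a target where $P\cdot\nn>0$. Fix such an $x$. The field $P$ does not vanish on this compact curve.

Take $V=1$. For the averager $a\equiv\frac12$, so $\Theta^*=\Arg(Pe^{-i\Phi})$ and $R^*=|P|/(2|\Vis|)\ge|P|/4\pi$. We exclude the single initial bearing with $|\Theta^*|=\pi$.

Choose $\varepsilon>0$ so that all directions within $2\varepsilon$ of $\Arg P(y^*)$ point strictly into the target at $y^*$. Choose a ball about $y^*$ on whose free part $P\neq0$ and $\Arg P$ is within $\varepsilon$ of $\Arg P(y^*)$. Inside this ball, a bearing within $2\varepsilon$ of $\Arg P(y^*)$ stays so, because the walker turns toward $P$. We can therefore choose a point $y'$ on the curve, shortly before $y^*$, such that any walker near $y'$ with such a bearing hits the target.

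On a neighborhood of the curve from $x$ to $y'$, the field $P/|P|$ is Lipschitz and $R^*$ is bounded below. While the walker is there,
\[
\frac{d|\Theta^*|}{dt}\le-c'\kappa|\Theta^*|+C
\]
with positive constants independent of $\kappa$. So $|\Theta^*|\le\pi e^{-c'\kappa t}+O(1/\kappa)$, and Gronwall's inequality keeps the walker within $O(1/\kappa)$ of the curve. For large $\kappa$ it arrives near $y'$ with the required bearing.
\end{proof}

For an additive rule with sinusoidal $g$, the torque is a positive multiple of $R^*\sin\Theta^*$. The same proof applies, with $c'$ now depending on the initial bearing.

\section{The Probe Response of the Neural Ring}
\label{app:ring}

\begin{proof}[Proof of Proposition \ref{prop:ring}]
All limits below are taken as $m(p)+\varrho\to0$ and are uniform over equilibria. In this limit $\int\omega\,dp\to\omega(0)$ and, for either input, $\tilde m=\int|\tv|\,d\rho\to0$.

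Let $H(\tv)=\int\I(\tv-\tv')a(\tv')\,d\rho(\tv')$, so that $a=S(2\beta H)$. Since $0<a<1$ and $S'\le\frac14$, we have $\Lip a\le\frac\beta2\Lip\I$. Hence $H=a(0)\I+O(\tilde m)$ uniformly, and
\[
a(0)=S(2\beta a(0))+O(\tilde m).
\]
The function $S(2\beta R)-R$ is concave on $[0,1]$, positive at $0$ and negative at $1$. It has a single root $R_1$, at which $2\beta S'(2\beta R_1)<1$. Therefore
\begin{equation}
a\to S(2\beta R_1\I)\ \text{ uniformly},\qquad \gamma^*\to R_1 .
\label{eq:alimit}
\end{equation}

Split $a=a_e+a_o$ into even and odd parts, and let $H_o$ be the odd part of $H$. By the mean value theorem $a_o=MH_o$ for a function $M$ with $0\le M\le\beta/2$. For an odd Lipschitz function $v$, define
\[
(\mathcal{L}v)(\tv')=\frac12\int\big[\I(\tv-\tv')-\I(\tv+\tv')\big]M(\tv)\,v(\tv)\,d\rho(\tv).
\]
Then $\mathcal{L}v$ is odd and $\Lip(\mathcal{L}v)\le\frac\beta2\tilde m\,\Lip\I\,\Lip v$. By Fubini's theorem,
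\[
\int v\,a_o\,d\rho=\int(\mathcal{L}v)\,a_e\,d\rho+\int(\mathcal{L}v)\,a_o\,d\rho .
\]
For small $\tilde m$ we may iterate this identity, starting from $v=\sin$, to obtain
\[
\Imag\gamma^*=\int(\sin\tv+k(\tv))\,a_e(\tv)\,d\rho(\tv),\qquad k=\sum_{j\ge1}\mathcal{L}^j\sin,\qquad \Lip k=O(\tilde m).
\]
Now $\Tq=\Imag\gamma^*/(2\cos(\Theta^*/2))$. Put
\[
h(\theta)=\frac{\omega(\theta)\,\big[\sin\U(\theta)+k(\U(\theta))\big]\,a_e(\U(\theta))}{2\cos(\Theta^*/2)\int\omega\,dp}.
\]
Then $\Tq=\int h\,dp$ for resolved input. For lumped input the error is $O(\varrho)$, because $|\hat\theta-\theta|\le\varrho$. By \eqref{eq:alimit}, $h$ tends uniformly to the function $g$ in \eqref{eq:g}.

It remains to check that $h$ and $g$ lie in a fixed class $\Gc$. As $k$ is odd and periodic, it vanishes at $0$ and $\pi$, so $|k|\le\frac\pi2\Lip k\,|\sin|$. Thus $h\ge0$ on $[0,\pi]$ for small $\tilde m$. The bracket vanishes at $\theta=\pm b$, so $h$ is uniformly Lipschitz on the circle even if $\omega$ jumps there. Near $\theta=0$ the bracket is $O(|\theta|)$ and has slope close to $2\pi\mu(0)\ge1$, while the remaining factor is uniformly Lipschitz and bounded below. This gives $h'\ge c$ on a fixed interval, and the same reasoning applies to $g$. Finally, $\sin\U$ has a Lipschitz derivative near $0$ and vanishes at $0$, so $G$ is Lipschitz there.
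\end{proof}

For these scenes the consensus is unique. Indeed, \eqref{eq:alimit} and $|\I|\le1$ show that two equilibria satisfy
\[
\|a-a'\|_{L^1(\rho)}\le\big(2\beta S'(2\beta R_1)+o(1)\big)\|a-a'\|_{L^1(\rho)},
\]
so they coincide. An equilibrium exists by Schauder's theorem, and by compactness and uniqueness it depends continuously on $\rho$. The torque is therefore continuous in the region occupied by the trapped walkers below, and their trajectories exist by Peano's theorem.

\section{Steering Along Confocal Ellipses}
\label{app:steer}

\subsection{A symmetric pattern of brightness}

Let $E_\lambda$ be the ellipse with foci $\pm1$ and semi-minor axis $\lambda$. Each $x\notin[-1,1]$ lies on exactly one such ellipse, $E_{\lambda(x)}$. Let $\varphi(x)$ be the direction of its counterclockwise tangent, and put $q(x)^2=|x-1|\,|x+1|$. At the point $\sqrt{1+\lambda^2}\cos t+i\lambda\sin t$ we have $q^2=\lambda^2+\sin^2t$. Thus $q$ is least exactly at the ends of the major axis and greatest exactly at the ends of the minor axis.

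Write $\ell(x,\psi)$ for the oriented line through $x$ with direction $\psi$. For a function $f$ on oriented lines, let
\[
f_x(\theta)=f\big(\ell(x,\varphi(x)+\theta)\big).
\]
Angles $\theta\in(0,\pi)$ point into the ellipse through $x$.

We use two classical facts \cite{Tabachnikov}. The foci are seen from $x$ at angles $\alpha$ and $\pi-\alpha$ to the tangent, with $0<\alpha\le\pi/2$, and the product of their distances to the tangent is $\lambda^2$. Let $d_\pm(\ell)$ be the signed distances of the foci to the left of $\ell$. For $\ell=\ell(x,\varphi(x)+\theta)$ these facts give
\begin{equation}
d_+d_-=q^2\sin(\alpha-\theta)\sin(\alpha+\theta)=\lambda(x)^2-q(x)^2\sin^2\theta .
\label{eq:product}
\end{equation}
Both distances are positive exactly when $|\theta|<\alpha$, and both are negative exactly when $|\theta|>\pi-\alpha$. Define
\[
\Lambda(\ell)=\max(d_+,0)\,\max(d_-,0).
\]
Then $\Lambda$ is continuous and nonnegative. For every $x\notin[-1,1]$, \emph{the function $\Lambda_x$ is even and has its unique maximum at $\theta=0$}.

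For a chord of $E_\lambda$ from $y$ to $z$, define $\theta_y,\theta_z\in(0,\pi)$ by writing its direction as $\varphi(y)+\theta_y=\varphi(z)-\theta_z$. By \eqref{eq:product},
\begin{equation}
q(y)\sin\theta_y=q(z)\sin\theta_z .
\label{eq:joachimsthal}
\end{equation}
If the chord misses $[-1,1]$, both foci are on one side of it, so $\theta_y$ and $\theta_z$ are on the same side of $\pi/2$.

\subsection{A torque of one sign}

For continuous $f$, put $Tf(x)=\int_{-\pi}^{\pi}g(\theta)f_x(\theta)\,d\theta$. The next lemma is the only place where we use that $g$ is not sinusoidal.

\begin{lemma}
\label{lem:steer}
Let $g$ be a probe response that is not a multiple of $\sin\theta$. There are $0<\lambda_1<\lambda_2$ and a continuous function $f$ on oriented lines, with $|f|\le1$, such that $Tf<0$ on $E_{\lambda_1}$ and $Tf>0$ on $E_{\lambda_2}$.
\end{lemma}

\begin{proof}
We prove the following claim. \emph{If $Q$ is a compact convex set containing the foci, then for all large $\lambda$ there is a bounded continuous $f$ that vanishes on all lines meeting $Q$ and has $Tf>0$ on $E_\lambda$.} This suffices. Taking $Q=[-1,1]$ gives $\lambda_1$ and $f_1$, and taking $Q$ to be the filled ellipse $E_{\lambda_1}$ gives $\lambda_2$ and $f_2$. Since $Tf_2=0$ on $E_{\lambda_1}$, a small positive multiple of $Af_2-f_1$ works when $A$ is large.

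The function $G$ is continuous and nonconstant on $(0,\pi)$. Hence there is a $\theta_*\ne\pi/2$ such that $G$ is not constant on any neighborhood of $\theta_*$. As $\lambda\to\infty$, the curve $E_\lambda/\lambda$ tends smoothly to the unit circle. Chords with $\theta_y=\theta_*$ therefore pass at distance $(|\cos\theta_*|+o(1))\lambda$ from the origin. Fix $\lambda$ so large that $Q$ is strictly inside $E_\lambda$ and all these chords miss $Q$.

Let $\mathcal{O}$ be the open set of pairs $(y,z)$ of distinct points of $E_\lambda$ whose chord misses $Q$. Any $f\in C_c(\mathcal{O})$, extended by zero, is a continuous function on oriented lines. Suppose that none of these has $Tf>0$ on $E_\lambda$. The subspace $T(C_c(\mathcal{O}))$ of $C(E_\lambda)$ then misses the open cone of positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\nu$ on $E_\lambda$ with $\int Tf\,d\nu=0$ for all $f\in C_c(\mathcal{O})$.

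With $y$ fixed we have $|d\theta_y|=\sin\theta_z\,ds(z)/|y-z|$, and symmetrically with $z$ fixed. A chord contributes $g(\theta_y)$ at $y$ and $-g(\theta_z)$ at $z$, so
\[
\int Tf\,d\nu=\iint f(y,z)\,\frac{\sin\theta_y\sin\theta_z}{|y-z|}\,
\Big[G(\theta_y)\,d\nu(y)\,ds(z)-G(\theta_z)\,ds(y)\,d\nu(z)\Big].
\]
The measure in brackets must vanish on $\mathcal{O}$.

Short counterclockwise chords belong to $\mathcal{O}$, and for them $G(\theta_y),G(\theta_z)\ge c$. Let $y$ range over a short arc, and integrate in $z$ over a short arc just ahead of it. This shows that $\nu$ has a continuous density $N$. Consequently
\[
N(y)\,G(\theta_y)=N(z)\,G(\theta_z)\qquad\text{throughout }\mathcal{O}.
\]
For a short chord of length $s$, both angles equal half the curvature at $y$ times $s$, up to $O(s^2)$. As $G$ is Lipschitz near $0$, it follows that $N(y)-N(z)=O(s^2)$ uniformly. So $N$ is a positive constant, and
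\begin{equation}
G(\theta_y)=G(\theta_z)\qquad\text{throughout }\mathcal{O}.
\label{eq:Gequal}
\end{equation}

Now let $y$ travel around the ellipse with $\theta_y=\theta_*$. The angle $\theta_z$ varies continuously and stays on the same side of $\pi/2$ as $\theta_*$. The chord misses the origin, so $z\ne-y$. When $y$ is an end of the major axis, $q(z)>q(y)$, and \eqref{eq:joachimsthal} gives $\sin\theta_z<\sin\theta_*$. When $y$ is an end of the minor axis, the inequality is reversed. Thus $\theta_z$ covers a neighborhood of $\theta_*$. By \eqref{eq:Gequal}, $G$ is constant on that neighborhood, which is a contradiction.
\end{proof}

\section{Displaying a Scene with Identical Targets}
\label{app:display}

\subsection{Venetian blinds}

For a finite union $B$ of segments, let $w_B(\psi)$ be the length of its image under $\Pi_\psi(z)=\Imag(ze^{-i\psi})$. This is the apparent width of $B$ when viewed in direction $\psi$. It is continuous and $\pi$-periodic. We first build an object that is almost invisible except along one axis.

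\begin{lemma}
\label{lem:blinds}
For $0<\delta<1$ there is a finite union $B$ of disjoint segments with $\int_0^\delta w_B\,d\psi\ge\delta/2$ and $w_B\le2\delta^2$ on $[\delta,\pi-\delta]$.
\end{lemma}

\begin{proof}
Choose $-\cot\delta=t_0<t_1<\dots<t_J=\cot\delta$ with gaps at most $\delta^2$. Put $e_j=t_j+i$, so that $\Pi_\psi e_j=\cos\psi-t_j\sin\psi$. Let $B_0$ be the segment $[0,e_0]$, and define
\[
B_j=\frac1{N_j}\bigcup_{l=0}^{N_j-1}(B_{j-1}+l\,e_j),
\]
where the integer $N_j$ is at least $\delta^{-2}\operatorname{diam}B_{j-1}$. Take $B=B_J$. All of its segments are parallel, so after merging those that meet they are disjoint.

Subadditivity gives $w_{B_j}\le w_{B_{j-1}}$. Considering the diameter of the projection gives $w_{B_j}(\psi)\le|\Pi_\psi e_j|+\delta^2$. If $\psi\in[\delta,\pi-\delta]$, some $t_j$ is within $\delta^2$ of $\cot\psi$, and hence $w_B(\psi)\le2\delta^2$.

If $\psi\in[0,\delta]$, then
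\[
\Pi_\psi e_0\ge\Pi_\psi e_1\ge\dots\ge\Pi_\psi e_J=\frac{\sin(\delta-\psi)}{\sin\delta}\ge0 .
\]
By induction, $\Pi_\psi B_j$ is an interval of length at least $\Pi_\psi e_j$: at each step, consecutive translates of the previous interval meet. Therefore $\int_0^\delta w_B\,d\psi\ge\tan(\delta/2)\ge\delta/2$.
\end{proof}

Letting $\delta\to0$, and rotating and rescaling $B$, we can make $w_B\,d\psi$ converge weakly to the sum of unit point masses at any given direction and its opposite.

\subsection{Arranging the blinds}

Let $E$ be an ellipse. For $x$ on or inside $E$, let $z(x,\psi)$ be the last point of the filled ellipse on the ray from $x$ with direction $\psi$. This point depends continuously on $(x,\psi)$.

\begin{lemma}
\label{lem:display}
Let $F\ge0$ be continuous on oriented lines. Let $\chi\ge0$ be continuous on $E$ and vanish off a closed arc $\Sigma$. Let $\Kc$ be a compact subset of the filled ellipse that is disjoint from $\Sigma$, and let $\varepsilon>0$. There is an $A>0$ such that, for every sufficiently small $r$, some landscape of radius $r$ lying within $\varepsilon$ of $\Sigma$ satisfies
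\[
\Big|A\int_{\Vis(x)}h\,d\psi-\int h(\psi)\,\chi(z(x,\psi))\,F(\ell(x,\psi))\,d\psi\Big|<\varepsilon
\]
for all $x\in\Kc$ and all $h$ with $\|h\|_\infty\le1$ and $\Lip h\le1$.
\end{lemma}

\begin{proof}
Let $\nn(z)$ now denote the outward normal of $E$. For $x\in\Kc$, $z\in\Sigma$ and $\psi=\Arg(z-x)$, strict convexity and compactness bound $|z-x|$ and $e^{i\psi}\cdot\nn(z)$ below by positive constants. Moreover $z=z(x,\psi)$, and
\[
d\psi=\frac{e^{i\psi}\cdot\nn(z)}{|z-x|}\,ds(z).
\]
Put $W(z,\psi)=\chi(z)F(\ell(z,\psi))\max(e^{i\psi}\cdot\nn(z),0)$. We make three approximations, each uniform in $x$ and $h$.

\emph{Directions.} Let $\psi_j=2\pi j/J$ for $1\le j\le J$. Choose blinds $B^j$ whose widths $w_j$ approximate unit masses at $\psi_j$ and $\psi_j+\pi$. The change of variables above gives
\begin{equation}
\frac{2\pi}{J}\sum_j\int_\Sigma h(\psi)\,\frac{W(z,\psi_j)\,w_j(\psi)}{|z-x|}\,ds(z)
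=\frac{2\pi}{J}\sum_j\int h(\psi)\,H_j(x,\psi)\,w_j(\psi)\,d\psi .
\label{eq:sheet}
\end{equation}
Here $H_j(x,\psi)=W(z,\psi_j)/(e^{i\psi}\cdot\nn(z))$ if $z=z(x,\psi)\in\Sigma$, and $H_j=0$ otherwise. The function $H_j$ is continuous, because $\chi$ vanishes at the ends of $\Sigma$. It satisfies
\[
H_j(x,\psi_j)=\chi(z(x,\psi_j))\,F(\ell(x,\psi_j)),\qquad H_j(x,\psi_j+\pi)=0 .
\]
As the blinds sharpen, \eqref{eq:sheet} therefore tends to a Riemann sum for the desired integral. Fix $J$ large, and then fix sharp blinds.

\emph{Positions.} Approximate each integral on the left of \eqref{eq:sheet} by a Riemann sum with step $\Delta s$ and nodes $z_{jl}\in\Sigma$, all distinct. At $z_{jl}$ place a copy of $B^j$ dilated by $(2\pi/J)\,W(z_{jl},\psi_j)\,\Delta s/A$. Distinct nodes are seen from $\Kc$ in uniformly distinct directions. So for large $A$ the copies are disjoint and do not occlude one another.

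A copy of $B^j$ placed at $z$ and dilated by $t$ covers an angle $t\,w_j(\psi)/|z-x|+O(t^2)$. Indeed, the angular offsets of its endpoints agree with their projections divided by $|z-x|$ up to $O(t^2)$, and the measure of a finite union of intervals is Lipschitz in the endpoints. Hence $A\int_{\Vis(x)}h\,d\psi$ tends to the Riemann sum as $A\to\infty$. Fix $A$ large.

\emph{Discs.} We now have finitely many disjoint segments, possibly degenerate, at positive distance from $\Kc$. Replace each by a row of discs of radius $r$ with centers on the segment, spaced $2r+r^2$ apart. For small $r$ the discs are disjoint. They lie within $r$ of the segments and cover all but a length $O(r)$ of them. Thus $\Vis(x)$ changes by a set of measure $O(r)$.
\end{proof}

\section{Construction of the Trap}
\label{app:trap}

In this appendix we prove Theorem \ref{thm:trap} and Corollary \ref{cor:noise}. We rescale time so that $V=1$, and describe the bearing by its offset $u=\Phi-\varphi(X)$ from the confocal tangent. Then
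\begin{equation}
\frac{d}{dt}\lambda(X)=-|\nabla\lambda|\sin u .
\label{eq:lambda}
\end{equation}

\subsection{The ideal scene}

Take $\lambda_1$, $\lambda_2$ and $f$ from Lemma \ref{lem:steer}, and let $\An=\{\lambda_1\le\lambda(x)\le\lambda_2\}$. By continuity there are $\delta>0$ and $0<\zeta<(\lambda_2-\lambda_1)/4$ such that, within $\An$,
\begin{align*}
Tf&\ge4\delta&&\text{on the \emph{outer collar} }\{\lambda\ge\lambda_2-2\zeta\},\\
Tf&\le-4\delta&&\text{on the \emph{inner collar} }\{\lambda\le\lambda_1+2\zeta\}.
\end{align*}
Call $h\in\Gc$ \emph{admissible} if $\|h-g\|_\infty\le\delta/2\pi$. Let $m_0$ be the corresponding constant in \eqref{eq:pooling}, and put $\eta=\min(\eta_0,m_0)/4$.

Define
\[
F=e^{n\Lambda}+f\ge0,\qquad Z(x)=\int F_x\,d\theta .
\]
Recall that $\Lambda_x$ is even with a unique positive maximum at $0$. We can therefore fix $n$ so large that, throughout the compact set $\An$,
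\begin{equation}
\int_0^\pi F_x\,d\theta\ge\frac25Z>0,\qquad \int|\theta|\,F_x\,d\theta\le\frac{c\eta}{24L}\,Z .
\label{eq:narrow}
\end{equation}

The targets will lie along $E=E_{\lambda_2}$, and we leave a gate through which the walker can enter. Fix $x_0\in E$. Let $\chi:E\to[0,1]$ be continuous, vanish on an open arc about $x_0$, and equal $1$ outside an arc of length $\xi$. Let $\Sigma$ be the complement of the open arc. The ideal scene at $x$, measured from the tangent, is
\[
D_x(\theta)=\chi\big(z(x,\varphi(x)+\theta)\big)\,F_x(\theta).
\]

The gate has little effect on inward directions. For any $s>0$, a ray with $\theta\in[s,\pi-s]$ crosses the ellipse through $x$ along a chord of length at least some $l(s)>0$ before leaving $E$. Among these directions, those affected by $\chi$ have measure at most $\xi/l(s)$. So the measure of all affected $\theta\in(0,\pi)$ tends to zero with $\xi$, uniformly on $\An$. The inner collar is at positive distance from $E$, so there the same holds for all $\theta$. Fix $\xi$ so small that
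\begin{equation}
\int_0^\pi(F_x-D_x)\,d\theta\le\min\Big(\frac{Z}{15},\frac{\delta}{\pi L}\Big)\ \text{ on }\An,\qquad
\int_{-\pi}^{\pi}(F_x-D_x)\,d\theta\le\frac{\delta}{\pi L}\ \text{ on the inner collar}.
\label{eq:gate}
\end{equation}
With $Z_D=\int D_x\,d\theta$, inequalities \eqref{eq:narrow} and \eqref{eq:gate} give
\begin{equation}
Z_D\ge\frac Z3,\qquad \int|\theta|\,D_x\,d\theta\le\frac{c\eta}{8L}\,Z_D .
\label{eq:spread}
\end{equation}

\subsection{The sign of the torque}

For admissible $h$ and $|u|\le\eta$, let
\[
\tau(u)=\int h(\theta-u)\,D_x(\theta)\,d\theta .
\]
By \eqref{eq:spread}, at most a fraction $c/8L$ of the mass lies in $|\theta|>\eta$. For $|\theta|\le\eta$ we have $|\theta-u|\le\eta_0$, where $h'\ge c$. Hence
\begin{equation}
\tau'(u)\le-\frac c2Z_D,\qquad |\tau(0)|\le\frac{c\eta}{8}Z_D .
\label{eq:slope}
\end{equation}
In particular, for $\eta/2\le|u|\le\eta$ the sign of $\tau(u)$ is opposite to that of $u$, and $|\tau(u)|\ge c\eta Z_D/8$.

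Since $h$ is odd and $\Lambda_x$ is even, the bright pattern makes no contribution at $u=0$:
\[
\tau(0)=\int hf_x\,d\theta-\int h\,(F_x-D_x)\,d\theta .
\]
The first integral is within $\delta$ of $Tf(x)$. In the second, the integrand is nonpositive for $\theta\in[-\pi,0]$, and $|h|\le\pi L$ everywhere. By \eqref{eq:gate}, we obtain $\tau(0)\ge2\delta$ on the outer collar and $\tau(0)\le-2\delta$ on the inner collar.

Choose $0<v<\eta/8$ with $2vL\max_\An Z\le\delta$. Then $|\tau(u)-\tau(0)|\le\delta$ for $|u|\le2v$. Define
\begin{align*}
\mathcal{N}_+&=\{x\in\An,\ -\eta\le u\le-\eta/2\}\ \cup\ \{x\text{ in the outer collar},\ -\eta\le u\le2v\},\\
\mathcal{N}_-&=\{x\in\An,\ \eta/2\le u\le\eta\}\ \cup\ \{x\text{ in the inner collar},\ -2v\le u\le\eta\}.
\end{align*}
These estimates and the monotonicity in \eqref{eq:slope} give a $\delta_1>0$ such that
\begin{equation}
\pm\,\tau(u)/Z_D\ge2\delta_1\quad\text{on }\mathcal{N}_\pm,\quad\text{for every admissible }h .
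\label{eq:ideal}
\end{equation}

\subsection{The landscape and the invariant region}

Choose $d>0$ so that the closed ball of radius $2d$ about $x_0$ misses $\Sigma$ and lies in $\{\lambda>\lambda_2-\zeta\}$. Put
\[
c_1=\sin v\,\min_\An|\nabla\lambda|,\qquad \zeta'=\min(\zeta,c_1d),\qquad
\Kc=\{x\in\An:\ \lambda(x)\le\lambda_2-\zeta'\ \text{ or }\ |x-x_0|\le2d\}.
\]
The set $\Kc$ is compact and disjoint from $\Sigma$. By strict convexity, $x_0$ is outside the convex hull of $\Sigma$.

Apply Lemma \ref{lem:display} with $\varepsilon$ small, and then take any sufficiently small $r$. The landscape misses $\Kc$, and its convex hull misses a fixed neighborhood of $x_0$. The test functions $1$, $|\theta-u|$ and $h(\theta-u)$ are uniformly bounded and Lipschitz, $Z_D$ is bounded below, and $\varrho=O(r)$ on $\Kc$. By \eqref{eq:spread} we thus have $m(p)+\varrho\le2\eta\le m_0$ for $x\in\Kc$ and $|u|\le\eta$. So \eqref{eq:pooling} applies, and \eqref{eq:ideal} yields
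\begin{equation}
\pm\,\Tq\ge\delta_1\qquad\text{whenever }(x,u)\in\mathcal{N}_\pm\text{ and }x\in\Kc .
\label{eq:real}
\end{equation}

Choose smooth nondecreasing functions $u_\pm(\lambda)$ with
\[
u_-=\begin{cases}-\eta,&\lambda\le\lambda_2-2\zeta,\\ v,&\lambda\ge\lambda_2-\zeta,\end{cases}
\qquad
u_+=\begin{cases}-v,&\lambda\le\lambda_1+\zeta,\\ \eta,&\lambda\ge\lambda_1+2\zeta.\end{cases}
\]
The lower layer $\{u_-\le u\le u_-+v\}$ lies in $\mathcal{N}_+$, and the upper layer $\{u_+-v\le u\le u_+\}$ lies in $\mathcal{N}_-$.

Release the walker at a point in the interior of $\An$, at distance less than $d$ from $x_0$ and outside the convex hull of the targets, with $\eta/4<u<\eta/2$. These states form a nonempty open set of exterior states lying strictly between the two layers. Let $t_*$ be the first time at which $u=u_-(\lambda)$ or $u=u_+(\lambda)$.

Up to time $t_*$, equation \eqref{eq:lambda} shows that $\lambda$ decreases at rate at least $c_1$ when $\lambda\ge\lambda_2-\zeta$, and increases when $\lambda\le\lambda_1+\zeta$. The walker therefore stays in $\An$. It is within $2d$ of $x_0$ until time $d$, and satisfies $\lambda\le\lambda_2-\zeta'$ from then on. So it remains in $\Kc$ up to time $t_*$.

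Along the trajectory,
\[
\Big|\frac{d}{dt}\big(u-u_\pm(\lambda)\big)-\kappa\Tq\Big|\le C_1,
\]
where $C_1$ depends only on $\An$ and $u_\pm$. Let $\kappa\ge\kappa_0=2C_1/\delta_1$. By \eqref{eq:real}, $u-u_-$ increases throughout the lower layer and $u-u_+$ decreases throughout the upper layer. Hence $t_*=\infty$, and the walker circles in $\Kc$ forever. The constant $\kappa_0$ does not depend on $r$. This proves Theorem \ref{thm:trap}.\qed

\subsection{Angular noise}
\label{app:noise}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
By \eqref{eq:alimit} and $R_1\ge\frac12$, we may take $m_0$ so small that $\frac14\le R^*\le1$ for all the scenes used above. The drift in \eqref{eq:langevin} is $\kappa(R^*)^{\alpha_1-1}\Tq$. On the layers it therefore has the signs given by \eqref{eq:real} and size at least $\kappa\delta_2$, for some $\delta_2>0$. The noise coefficient is at most $\sigma$. Equation \eqref{eq:lambda} is unchanged, so the walker still remains in $\Kc$ up to time $t_*$.

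Let $Y$ be either $u_-(\lambda)-u$ or $u-u_+(\lambda)$. Then $Y(0)\le-v$, and $Y\le0$ up to time $t_*$. For large $\kappa$, the drift of $Y$ is at most $-\kappa\delta_2/2$ when $Y\ge-v$, and it is $O(\kappa)$ otherwise. Put $k=\kappa\delta_2/\sigma^2$. By It\^o's formula, the drift of $e^{kY}$ is nonpositive when $Y\ge-v$ and at most $C\kappa^2e^{-kv}$ otherwise. One of the two processes $e^{kY}$ equals $1$ at time $t_*$, so optional stopping gives
\[
\mathbb{P}(t_*\le t)\le2\,(1+C\kappa^2t)\,e^{-kv}.
\]
The result follows with $c_0=v\delta_2/(3\sigma^2)$.
\end{proof}

\end{document}
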